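# Discretisation-adaptive regularisation of statistical inverse problems without singular vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn proved convergence rates under white noise for the Landweber method with a discrepancy principle and a data-driven discretisation dimension. His theorem requires the data to be discretised along the singular vectors of the operator. We remove this requirement. We first show that, for local averages, no choice of a single discretisation level makes the discrepancy principle order optimal for smooth solutions. We then let the levels change during the iteration, and prove an oracle inequality for every compact operator with dense range and nested discretisations that need not be related to it. The inequality contains Jahn's rate, now almost surely. For local averages in dimensions one and two the method attains the minimax rate under Hölder source conditions of every order. For exponentially ill-posed problems under logarithmic source conditions it attains the exact constant one. No spectral information is used beyond a bound on the operator norm.

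## 1. Introduction

Let $K:\mathcal X\to\mathcal Y$ be a compact operator between real infinite-dimensional Hilbert spaces. We assume that its range is dense and that $\|K\|\le1$. The task is to recover $x^\dagger\in\mathcal N(K)^\perp$ from
$$y^\delta=Kx^\dagger+\delta Z,$$
where $Z$ is white noise and $\delta>0$ is known. Since $Z$ has infinite norm, we compare residuals with the noise level after a discretisation. Fix subspaces $U_0\subset U_1\subset\dots$ with dense union in $\mathcal Y$, whose dimensions $m_l\ge1$ satisfy
$$1<q\le m_{l+1}/m_l\le\bar q<\infty. \tag{1.1}$$
A nested family containing a space of every dimension can be thinned out to satisfy (1.1). Let $P_l$ be the orthogonal projection onto $U_l$, and put $P_{-1}:=0$, $Q_l:=P_l-P_{l-1}$ and $r_l:=\operatorname{rank}Q_l$. The only property of the noise that we need is
$$\limsup_{l\to\infty}\|Q_lZ\|^2/r_l\le1\quad\text{almost surely}. \tag{1.2}$$
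By the strong law of large numbers, (1.2) holds if $Z$ has i.i.d. centred coordinates of variance one in an orthonormal basis whose first $m_l$ elements span $U_l$. In particular, Gaussian white noise satisfies it for every discretisation.

Jahn [13] runs the Landweber method on each level separately,
$$x^\delta_{k+1,l}=x^\delta_{k,l}-K^*P_l(Kx^\delta_{k,l}-y^\delta),\qquad x^\delta_{0,l}=0, \tag{1.3}$$
and stops it, for some $\tau>1$, at
$$k^\delta_{\rm dp}(l):=\min\{k:\|P_l(Kx^\delta_{k,l}-y^\delta)\|\le\tau\sqrt{m_l}\,\delta\}. \tag{1.4}$$
He then selects a level by comparing the stopping indices, building on his results for spectral cut-off [11, 12]. His main theorem gives rates for arbitrary $K$ under general source conditions, provided that the subspaces are spanned by the leading singular vectors of $K$. He points out that this is a serious restriction, as the Landweber method is attractive precisely when these vectors are unavailable. His experiments use local averages, which the theorem does not cover.

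General discretisations have been studied by other means. Harrach, Jahn and Potthast [10] prove convergence of discrepancy principles, with rates that are not optimal. Griebel and Jahn [7] bound the error of spectral cut-off for averaged data and examine a data-driven choice of the level numerically. Mathé and Pereverzev [16] combine projections with the balancing principle and lose a logarithmic factor. Without discretisation, Li and Werner [15] avoid this loss for Gaussian noise and Hilbert–Schmidt operators, using critical values computed from the operator. Other residual-based rules smooth the residual with the operator (see [3], and [17] for kernel regression), or adapt over a limited range of smoothness [2].

We keep the thresholds of [13], which only count dimensions, but choose the discretisation afresh in every step. Fix
$$\tau>1,\qquad 0<\omega\le1,\qquad\omega<2-2/\tau.$$

> **Algorithm 1** (Landweber iteration with a levelwise discrepancy principle).
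> 1. Set $x^\delta_0=0$ and $k=0$.
> 2. Call a level $l$ *active* if $\|Q_l(Kx^\delta_k-y^\delta)\|>\tau\sqrt{r_l}\,\delta$. Let $S_k$ be the sum of the $Q_l$ over the active levels.
> 3. If $S_k=0$, return $\hat x^\delta:=x^\delta_k$.
> 4. Otherwise set $x^\delta_{k+1}=x^\delta_k-\omega K^*S_k(Kx^\delta_k-y^\delta)$, increase $k$ by one and go to step 2.

This kind of update is not new. Starck and Murtagh [18] retain only the significant wavelet coefficients of the residual. Skipping equations whose residual is below the noise level is the loping strategy of Haltmeier, Leitão and Scherzer [9], and Haltmeier [8] gave a simultaneous version for finite systems with bounded noise. Blocks of growing size are a standard tool for adaptation [5]. Our contribution is the analysis under white noise, and in particular the rates.

Two consequences can be stated without further preparation. The first concerns convergence.

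**Corollary 1.1.** *Under (1.1) and (1.2), almost surely Algorithm 1 terminates and $\hat x^\delta\to x^\dagger$ as $\delta\to0$, for every $x^\dagger\in\mathcal N(K)^\perp$.*

For rates, let $\varphi$ be an index function, that is, a continuous nondecreasing function on $[0,1]$ which vanishes exactly at $0$. Put
$$\mathcal X_{\varphi,\rho}:=\{\varphi(K^*K)\xi:\|\xi\|\le\rho\},\qquad \operatorname{err}_\varphi:=\sup_{x^\dagger\in\mathcal X_{\varphi,\rho}}\|\hat x^\delta-x^\dagger\|.$$
We write $\operatorname{err}_\varphi\preceq f(\delta,\rho)$ if there is a deterministic $C$ such that, almost surely, $\operatorname{err}_\varphi\le Cf(\delta,\rho)$ for all sufficiently small $\delta/\rho$. The inequality then also holds with probability tending to one, which is the type of statement proved in [13].

**Corollary 1.2.** *Let $\mathcal Y=L^2((0,1)^d)$, and let $P_l$ average over the dyadic cubes of side $2^{-l}$.*

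*(i) Suppose that $K$ maps $\mathcal X$ boundedly into $H^b((0,1)^d)$ with $b\ge1$, and let $\varphi(\lambda)=\lambda^{\nu/2}$. If $d\le2$ and $\nu>0$, or if $d=3$ and $0<\nu\le9$, then*
$$\operatorname{err}_\varphi\preceq\rho\,(\delta/\rho)^{\frac{2b\nu}{2b\nu+2b+d}}.$$

*(ii) Suppose that $K$ maps boundedly into every $H^b((0,1)^d)$, and let $\varphi(\lambda)=(-\log\lambda)^{-p/2}$ near $0$, with $p>0$. Then, for any $d$, almost surely*
$$\operatorname{err}_\varphi\le(1+o(1))\,\rho\,\big(\log(\rho^2/\delta^2)\big)^{-p/2}\qquad\text{as }\delta/\rho\to0. \tag{1.5}$$

The rate in (i) is the minimax rate for Gaussian noise when the singular values decay like $j^{-b/d}$; see [1, 15]. A bound with constant $1+o(1)$, as in (ii), is named in [13] as a goal beyond the reach of the method given there.

Section 2 contains the general results and Section 3 the proofs. Section 4 treats examples.

## 2. Main results

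Let $(\sigma_j,v_j,u_j)$ be the singular system of $K$, with $Kv_j=\sigma_ju_j$ and $\sigma_1\ge\sigma_2\ge\dots>0$.

The method of [13] returns one of the iterates $x^\delta_{k^\delta_{\rm dp}(l),l}$. One might hope that its analysis extends to local averages. It does not, whatever rule selects the level, and the failure already occurs for the operator behind the test problem `deriv2` of [13].

**Theorem 2.1.** *Let $K$ be the inverse of $-d^2/dt^2$ on $L^2(0,1)$ with Dirichlet conditions, let $P_l$ average over $2^l$ equal cells, and let $Z$ be Gaussian. Let $\varphi(\lambda)=\lambda^{\nu/2}$ with $\nu>3/2$. Then there are $c>0$ and solutions $x^\dagger=x^\dagger(\delta)\in\mathcal X_{\varphi,1}$ such that*
$$\mathbb P\Big(\inf_{l\ge0}\|x^\delta_{k^\delta_{\rm dp}(l),l}-x^\dagger\|\ge c\,\delta^{\frac{6\nu}{7\nu+6}}\Big)\to1\qquad\text{as }\delta\to0.$$

By Corollary 1.2, Algorithm 1 achieves $\delta^{4\nu/(4\nu+5)}$ in this example. This is better by a power of $\delta$ for every $\nu>3/2$.

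We compare Algorithm 1 with the undiscretised Landweber method, whose approximation error is $R_kx^\dagger$ with
$$R_k:=(I-\omega K^*K)^k.$$
Put $U_\infty:=\mathcal Y$, $P_\infty:=I$ and
$$\eta_L:=\|(I-P_L)K\|,\qquad\mathcal B:=\{z\in\mathcal Y:\|Q_lz\|\le\sqrt{r_l}\text{ for all }l\}.$$
The propagation of noise and the effect of discretisation are measured by
$$V(k,L):=\sum_{i=0}^{k-1}\ \sup_{z\in\mathcal B\cap U_L}\|R_iK^*z\|,\qquad\Delta(k,L):=\eta_L\sum_{j=0}^{k-1}\|(I-P_L)KR_jx^\dagger\|.$$
Our main result assumes nothing about the relation between $K$ and the discretisation.

**Theorem 2.2.** *Assume (1.1) and (1.2). There are a constant $C=C(\tau,\omega)$ and an almost surely finite random variable $H$, not depending on $\delta$ or $x^\dagger$, such that the following holds almost surely. For all $\delta>0$ and all $x^\dagger$, Algorithm 1 terminates, and*
$$\|\hat x^\delta-x^\dagger\|\le\|R_kx^\dagger\|+Ce^{Ck\eta_L^2}\big(\delta V(k,L)+\Delta(k,L)+\delta H\big) \tag{2.1}$$
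*for all $k\ge1$ and $0\le L\le\infty$. Moreover, $V(k,L)\le C\sqrt{km_L}$ for finite $L$.*

The pair $(k,L)$ is not an input of the algorithm, so we may minimise over it. For $L=\infty$ the exponential factor equals one and $\Delta$ vanishes.

**Assumption 2.1.** There are $c_\varphi,\mu>0$ such that $\varphi(\lambda')\le c_\varphi(\lambda'/\lambda)^\mu\varphi(\lambda)$ for $0<\lambda\le\lambda'\le1$.

Let $\Pi_n$ be the projection onto $\operatorname{span}(u_1,\dots,u_n)$, and set
$$N(\alpha):=\min\{j:\sigma_j^2\le\alpha\},\qquad\mathcal E(\delta,\rho):=\inf_{0<\alpha\le1}\Big\{\rho\varphi(\alpha)+\delta\sqrt{N(\alpha)/\alpha}\Big\}.$$

**Theorem 2.3.** *Let $\varphi$ satisfy Assumption 2.1. Suppose that, for some $\gamma\ge1$ and with $n_l:=\lceil m_l/\gamma\rceil$, one of the following conditions holds.*

*(a) $\mu<1$, and $\eta_l\le\gamma\sigma_{n_l}$ for all $l$.*

*(b) $\eta_l\le\gamma\sigma_{n_l}$ and $\|(I-P_l)K\varphi(K^*K)\|\le\gamma\sigma_{n_l}\varphi(\sigma_{n_l}^2)$ for all $l$.*

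*(c) For some $s>1/2$ we have $\sigma_j\le\gamma(n/j)^s\sigma_n$ for all $j\ge n$, and $\|(I-P_l)\Pi_n\|\le\gamma(n/m_l)^s$ for all $l,n$.*

*Then $\operatorname{err}_\varphi\preceq\mathcal E(\delta,\rho)$. In case (c) there is also a constant $C$ such that, almost surely, for all $\delta$ and all $x^\dagger$,*
$$\|\hat x^\delta-x^\dagger\|\le\inf_{k\ge1}\Big\{\|R_kx^\dagger\|+C\delta\sqrt{kN(1/k)}\Big\}+C\delta H. \tag{2.2}$$

**Remark 2.1.** Theorem 2.3 covers the whole setting of [13, Theorem 2.2]. If $P_l=\Pi_{2^l}$, then (b) holds with $\gamma=1$ for every $K$ and $\varphi$, and (1.2) follows from the concentration property used there [13, Proposition 3.1].

The qualification condition $(1-\lambda)^k\varphi(\lambda)\le\varphi(1/k)$ of [13] gives $\varphi(4/k)\le256\,\varphi(1/k)$ for large $k$. Hence $\varphi(2\lambda)\le256\,\varphi(\lambda)$ for small $\lambda$, which implies Assumption 2.1. We do not need the convexity hypothesis of [13].

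The rate in [13] is $\rho\varphi(\alpha_*)$, where $\alpha_*=\Theta^{-1}(\delta^2/\rho^2)$ solves $\rho^2\varphi^2(\alpha)=\delta^2x_\alpha/\alpha$. Here $x_\alpha\ge1$ is an interpolated index with $\lceil x_\alpha\rceil=N(\alpha)$. Thus $\mathcal E(\delta,\rho)\le(1+\sqrt2)\rho\varphi(\alpha_*)$.

**Remark 2.2.** Suppose that (c) holds and $\sigma_j\asymp j^{-a}$. The $k$-th undiscretised Landweber iterate has variance
$$\delta^2\sum_j\sigma_j^{-2}\big(1-(1-\omega\sigma_j^2)^k\big)^2\ge c\,\delta^2k^2\sum_{j\ge N(1/k)}\sigma_j^2\ge c'\delta^2kN(1/k).$$
So, for each individual $x^\dagger$, the infimum in (2.2) is at most a constant times the smallest root mean square error of these iterates.

The next condition does not mention the singular system. It can be checked from the mapping properties of $K$, and it allows discretisations whose order $s$ is far below the smoothing order $a$.

**Assumption 2.2.** For given $0<s\le a$ there is $\gamma$ such that
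$$\|Q_lKx\|\le\gamma\,m_l^{-s}\|Kx\|^{1-s/a}\|x\|^{s/a}\qquad\text{for all }l\text{ and all }x\in\mathcal X.$$

**Theorem 2.4.** *(i) Let Assumption 2.2 hold, and let $\varphi(\lambda)=\lambda^{\nu/2}$, where $\nu>0$ and*
$$(\nu+1-s/a)(1-2s)<2(1+2s). \tag{2.3}$$
*Then $\operatorname{err}_\varphi\preceq\rho(\delta/\rho)^{2a\nu/(2a\nu+2a+1)}$. If $s\ge1/2$, this covers every $\nu>0$.*

*(ii) Suppose that Assumption 2.2 holds for arbitrarily large $a$, with $s$ and $\gamma$ depending on $a$. If $\varphi(\lambda)=(-\log\lambda)^{-p/2}$ near $0$, then (1.5) holds almost surely.*

The constant one in (ii) is optimal when $Z$ is Gaussian and $\sigma_j^2\asymp e^{-cj}$. To see this, let $j$ be the first index with $\sigma_j\le\delta/\rho$. The laws of the data for the solutions $\pm\rho\varphi(\sigma_j^2)v_j$ have total variation distance tending to zero. Hence no estimator has error below $\rho\varphi(\sigma_j^2)\sim\rho(\log(\rho^2/\delta^2))^{-p/2}$ with probability tending to one at both solutions.

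### 2.1. Additional remarks

Algorithm 1 formally inspects infinitely many levels. The following result shows that sufficiently fine levels can be omitted without changing the output. It also bounds the total rank of the updates made after any given step.

**Proposition 2.1.** *There is $C=C(\tau,\omega)$ such that, almost surely, a level $l\ge1$ can become active only if*
$$\sqrt{r_l}\,\delta\le C\eta_{l-1}(\|x^\dagger\|+\delta H).$$
*If $B$ denotes the right-hand side of (2.1), then $\sum_{j\ge k}\operatorname{rank}S_j\le CB^2/\delta^2$.*

For $s=a<1/2$, condition (2.3) reads $\nu<2(1+2a)/(1-2a)$. Apart from the endpoint, this range is exact for Algorithm 1.

**Proposition 2.2.** *For every $0<a<1/2$ there are an operator with $\sigma_j\asymp j^{-a}$ and a discretisation satisfying Assumption 2.2 with $s=a$ such that, for $x^\dagger=v_1$, almost surely*
$$\liminf_{\delta\to0}\ \delta^{-4a/(1+2a)}\|\hat x^\delta-x^\dagger\|>0.$$

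Indeed, $2a\nu/(2a\nu+2a+1)$ exceeds $4a/(1+2a)$ exactly when $\nu>2(1+2a)/(1-2a)$. So the threshold $s=1/2$ in Theorem 2.4 cannot be lowered.

## 3. Proofs

Fix $1<\tau_1<\tau_0<\tau$ with $\omega<2(1-\tau_0/\tau)$. Constants $C,c>0$ may change from line to line. They never depend on $\delta$, $\rho$, $x^\dagger$, the iteration index or the realisation of $Z$. In Section 3.1 they depend only on $\tau$ and $\omega$. We use the standard estimate
$$\|R_i(K^*K)^u\|\le C_u(i+1)^{-u},\qquad i\ge0,\ u\ge0. \tag{3.1}$$
In particular, $\|KR_i\|=\|R_iK^*\|\le C(i+1)^{-1/2}$ and $\|KR_iK^*\|\le C(i+1)^{-1}$.

On the coarse levels the noise may exceed the thresholds with a probability that does not decrease with $\delta$. The following proposition moves this excess into the solution.

**Proposition 3.1.** *Almost surely there is $h\in\mathcal X$, not depending on $\delta$ or $x^\dagger$, such that*
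$$\|Q_l(Z-Kh)\|\le\tau_0\sqrt{r_l}\qquad\text{for all }l\ge0.$$

*Proof.* By (1.2) there is a smallest $\ell\ge-1$ such that $\|Q_lZ\|\le\tau_1\sqrt{r_l}$ for all $l>\ell$. The closed convex set $\{h:\|Kh-P_\ell Z\|\le\tau_0-\tau_1\}$ is nonempty because $K$ has dense range. Let $h$ be its element of least norm.

For $l\le\ell$ we have $Q_l(Z-Kh)=Q_l(P_\ell Z-Kh)$. For $l>\ell$ we have $Q_l(Z-Kh)=Q_lZ+Q_l(P_\ell Z-Kh)$. Since $r_l\ge1$, the claim follows in both cases. ∎

We set $H:=\|h\|$. For fixed $\ell$ this is a finite convex function of $P_\ell Z\in U_\ell$, so $H$ is measurable. From now on we work on the event of Proposition 3.1.

### 3.1. Proof of Theorem 2.2

Put
$$x':=x^\dagger+\delta h,\qquad\varepsilon:=\delta(Z-Kh),\qquad e_k:=x_k^\delta-x'.$$
Then $Kx^\delta_k-y^\delta=Ke_k-\varepsilon$, and $\|Q_l\varepsilon\|\le\tau_0\sqrt{r_l}\,\delta$ for all $l$. A level that is active in step $k$ therefore satisfies
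$$\|Q_lKe_k\|\ge(\tau-\tau_0)\sqrt{r_l}\,\delta. \tag{3.2}$$
As $r_l\to\infty$, each $S_k$ has finite rank. After termination we continue the iteration with $S_k=0$.

*Step 1: monotonicity.* This is the classical argument for the discrepancy principle, as used in [6, 8, 9]. Let $g_k:=S_k(Ke_k-\varepsilon)$. By the definition of the active levels,
$$\|S_k\varepsilon\|\le\frac{\tau_0}{\tau}\|g_k\|,\qquad\|g_k\|^2\ge\tau^2\delta^2\operatorname{rank}S_k.$$
Hence $(Ke_k,g_k)=\|g_k\|^2+(S_k\varepsilon,g_k)\ge(1-\tau_0/\tau)\|g_k\|^2$. Since $e_{k+1}=e_k-\omega K^*g_k$,
$$\|e_k\|^2-\|e_{k+1}\|^2\ge\omega\big(2(1-\tau_0/\tau)-\omega\big)\|g_k\|^2\ge c\,\delta^2\operatorname{rank}S_k. \tag{3.3}$$
Thus the algorithm terminates, and $\|\hat x^\delta-x'\|\le\|e_k\|$ for every $k$. It now suffices to estimate $e_k$ at an index of our choice. A reduction of this kind is also used in [14].

*Step 2: comparison with the undiscretised iteration.* The recursion can be written as
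$$e_{k+1}=(I-\omega K^*K)e_k+\omega K^*\zeta_k,\qquad\zeta_k:=(I-S_k)Ke_k+S_k\varepsilon\in\mathcal Y.$$
We claim that, for all $k$ and $l$,
$$\|Q_l\zeta_k\|\le C\min\{\sqrt{r_l}\,\delta,\ \|Q_lKe_k\|\}. \tag{3.4}$$
If $l$ is active, then $Q_l\zeta_k=Q_l\varepsilon$ has norm at most $\tau_0\sqrt{r_l}\,\delta$, and (3.2) gives the second bound. If $l$ is not active, then $Q_l\zeta_k=Q_lKe_k$, and
$$\|Q_lKe_k\|\le\|Q_l(Ke_k-\varepsilon)\|+\|Q_l\varepsilon\|\le(\tau+\tau_0)\sqrt{r_l}\,\delta.$$
This proves (3.4), also for the steps after termination.

Solving the recursion gives
$$e_k=-R_kx'+w_k,\qquad w_k:=\omega\sum_{j<k}R_{k-1-j}K^*\zeta_j. \tag{3.5}$$
Together with Step 1 we obtain
$$\|\hat x^\delta-x^\dagger\|\le\|e_k\|+\delta H\le\|R_kx^\dagger\|+\|w_k\|+2\delta H. \tag{3.6}$$

*Step 3: the perturbation.* Split $\zeta_j=P_L\zeta_j+(I-P_L)\zeta_j$. The first bound in (3.4) shows that $P_L\zeta_j\in C\delta\,(\mathcal B\cap U_L)$. Squaring the second bound and summing over $l>L$ gives $\|(I-P_L)\zeta_j\|\le C\|(I-P_L)Ke_j\|$. By (3.5),
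$$\|K^*(I-P_L)\zeta_j\|\le C\eta_L\|(I-P_L)KR_jx^\dagger\|+C\eta_L^2\big(\delta H+\|w_j\|\big).$$
Consequently, for all $n\le k$,
$$\|w_n\|\le C\big(\delta V(k,L)+\Delta(k,L)+k\eta_L^2\delta H\big)+C\eta_L^2\sum_{j<n}\|w_j\|.$$
The discrete Gronwall inequality yields
$$\|w_k\|\le Ce^{Ck\eta_L^2}\big(\delta V(k,L)+\Delta(k,L)+k\eta_L^2\delta H\big).$$
Inserting this into (3.6) and enlarging $C$ proves (2.1). Finally, every $z\in\mathcal B\cap U_L$ has norm at most $\sqrt{m_L}$, so (3.1) gives $V(k,L)\le C\sqrt{km_L}$. ∎

### 3.2. Proof of Theorem 2.3

Assumption 2.1 gives $\varphi(\lambda)\le C\varphi(\frac1{j+1})\big(1+((j+1)\lambda)^\mu\big)$. By (3.1),
$$\|R_jx^\dagger\|\le C\rho\,\varphi\big(\tfrac1{j+1}\big)\qquad\text{for }x^\dagger\in\mathcal X_{\varphi,\rho}. \tag{3.7}$$
Fix $\alpha\in(0,1]$ and put $k:=\lceil1/\alpha\rceil\le2/\alpha$ and $N:=N(\alpha)$. Then $\|R_kx^\dagger\|\le C\rho\varphi(\alpha)$.

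In cases (a) and (b), let $L$ be the first level with $m_L\ge\gamma N$. Then $m_L\le CN$ and $n_L\ge N$. It follows that
$$\eta_L\le\gamma\sqrt\alpha,\qquad k\eta_L^2\le2\gamma^2,\qquad V(k,L)\le C\sqrt{N/\alpha}.$$
In case (a), (3.7) and $\mu<1$ give
$$\Delta(k,L)\le C\eta_L^2\rho\,\varphi(1/k)\sum_{j<k}\Big(\frac{k}{j+1}\Big)^\mu\le C\rho\varphi(\alpha).$$
In case (b) we commute $R_j$ with $\varphi(K^*K)$ and obtain
$$\Delta(k,L)\le k\eta_L\gamma\sqrt\alpha\,\varphi(\alpha)\rho\le C\rho\varphi(\alpha).$$

In case (c), take $L=\infty$. For $l\ge1$ we have $\|\Pi_nQ_l\|\le\|(I-P_{l-1})\Pi_n\|$. For $z\in\mathcal B$, (1.1) and $s>1/2$ therefore give
$$\|\Pi_nz\|\le\sqrt{m_0}+C\sum_{l\ge1}\sqrt{m_l}\,\min\{1,(n/m_l)^s\}\le C\sqrt n.$$
We decompose $z$ into $\Pi_Nz$ and the pieces $(\Pi_{2^{j+1}N}-\Pi_{2^jN})z$, $j\ge0$. Since $\sigma_{2^jN}\le\gamma2^{-js}\sqrt\alpha$,
$$\|R_iK^*z\|\le C\sqrt{\frac N{i+1}}+C\sum_{j\ge0}\sigma_{2^jN}\sqrt{2^{j+1}N}\le C\sqrt N\Big(\frac1{\sqrt{i+1}}+\sqrt\alpha\Big).$$
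Summing over $i<k$ gives $V(k,\infty)\le C\sqrt{N/\alpha}$. With $\alpha=1/k$, this and (2.1) prove (2.2).

In all three cases, taking the infimum over $\alpha$ in (2.1) yields
$$\operatorname{err}_\varphi\le C\mathcal E(\delta,\rho)+C\delta H.$$
For each $\alpha_0\in(0,1]$ we have $\mathcal E(\delta,\rho)/\delta\ge\min\{\rho\varphi(\alpha_0)/\delta,\ \alpha_0^{-1/2}\}$. Hence $\mathcal E(\delta,\rho)/\delta\to\infty$ as $\delta/\rho\to0$, and eventually $\delta H\le\mathcal E(\delta,\rho)$. ∎

### 3.3. Proof of Theorem 2.4

Taking geometric means with the trivial bound $\|Q_lKx\|\le\|Kx\|$ shows that Assumption 2.2 remains true when $s$ is decreased. If $s\ge1/2$, we replace it by a number below $1/2$ that is so close to $1/2$ that (2.3) still holds. We may therefore assume $s<1/2$. Put
$$t:=\frac sa,\qquad\theta:=\frac{1-2s}{1+2s},\qquad\beta:=\frac{\nu+1-t}2,\qquad\kappa:=\frac{\nu+1}2+\frac1{4a}.$$
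Then $0<t\le1$ and $0<\theta<1$. Condition (2.3) means $\beta\theta<1$, and a direct calculation gives
$$t+\beta(1-\theta)=\kappa(1-\theta). \tag{3.8}$$
The next lemma exploits both bounds in (3.4), switching between them at a level that changes from step to step.

**Lemma 3.1.** *Let $\nu\ge0$ and $\beta\theta<1$. Suppose that $k\ge1$ and $\varrho>0$ satisfy $\chi:=k^\kappa\delta/\varrho\le1$ and*
$$\|R_jx'\|\le\varrho(j+1)^{-\nu/2},\qquad\|KR_jx'\|\le\varrho(j+1)^{-(\nu+1)/2}\qquad(0\le j\le k). \tag{3.9}$$
*Then $\|w_k\|\le C\chi^{1-\theta}\varrho k^{-\nu/2}$.*

*Proof.* Define
$$|x|_*:=\sup_lm_l^s\|Q_lKx\|,\qquad[\zeta]:=\sum_lm_l^{-s}\|Q_l\zeta\|.$$
The first is a seminorm, and Assumption 2.2 says that
$$|x|_*\le\gamma\|Kx\|^{1-t}\|x\|^t. \tag{3.10}$$
Applying (3.10) to elements of the ranges of $R_i$ and $R_iK^*$, and using (3.1), we get
$$\|Q_lKR_i\|\le Cm_l^{-s}(i+1)^{-(1-t)/2},\qquad\|Q_lKR_iK^*\|\le Cm_l^{-s}(i+1)^{-1+t/2}.$$
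We pass to adjoints and sum over $l$. For $\zeta\in\mathcal Y$ this gives
$$\|R_iK^*\zeta\|\le C(i+1)^{-(1-t)/2}[\zeta],\qquad\|KR_iK^*\zeta\|\le C(i+1)^{-1+t/2}[\zeta]. \tag{3.11}$$
Another application of (3.10) yields
$$|R_iK^*\zeta|_*\le C(i+1)^{-(1-t)}[\zeta]. \tag{3.12}$$

Next, (3.4) gives
$$[\zeta_j]\le C\sum_l\min\{m_l^{1/2-s}\delta,\ m_l^{-2s}|e_j|_*\}\le C\delta^{1-\theta}|e_j|_*^\theta. \tag{3.13}$$
For the last inequality, split the sum according to whether $m_l^{1/2+s}\le|e_j|_*/\delta$. By (1.1), both parts are dominated by geometric series.

Let $A:=\max_{j\le k}(j+1)^\beta|e_j|_*/\varrho$, which is finite. By (3.9) and (3.10), $|R_jx'|_*\le\gamma\varrho(j+1)^{-\beta}$ for $j\le k$. We use the elementary bound
$$\sum_{j<n}(n-j)^{-u}(j+1)^{-v}\le C_{u,v}\,n^{1-u-v},\qquad0\le u,v<1. \tag{3.14}$$
Combining (3.5) with (3.12)–(3.14), we find for $1\le n\le k$ that
$$|e_n|_*\le\gamma\varrho(n+1)^{-\beta}+C\delta^{1-\theta}(A\varrho)^\theta n^{t-\beta\theta}.$$
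Also $|e_0|_*\le\gamma\varrho$. By (3.8), it follows that $A\le\gamma+C\chi^{1-\theta}A^\theta$. Since $\chi\le1$ and $\theta<1$, we conclude that $A\le C$.

Finally, (3.5), (3.11), (3.13) and (3.14) give
$$\|w_k\|\le C\delta^{1-\theta}\varrho^\theta k^{(1+t)/2-\beta\theta}=C\chi^{1-\theta}\varrho k^{-\nu/2},$$
where the equality again uses (3.8). ∎

*Proof of (i).* Take $k:=\lfloor(\rho/\delta)^{1/\kappa}\rfloor$. Since $\nu/2<\kappa$, we have $\delta H\le\rho(k+1)^{-\nu/2}$ for small $\delta/\rho$. By (3.1), the element $x'=x^\dagger+\delta h$ then satisfies (3.9) with $\varrho=C\rho$ for some $C\ge1$. Hence $\chi\le1$. Lemma 3.1 and (3.6) give $\operatorname{err}_\varphi\le C\rho k^{-\nu/2}$. This is the assertion, because $\nu/(2\kappa)=2a\nu/(2a\nu+2a+1)$.

*Proof of (ii).* Fix $\epsilon\in(0,1)$ and take $k:=\lfloor(\rho/\delta)^{2-2\epsilon}\rfloor$. Choose $a$ so large that $(1-\epsilon)(1+\frac1{2a})<1$. We apply Lemma 3.1 with $\nu=0$, for which $\beta\theta<1$ is automatic. Once $\delta H\le\rho$, condition (3.9) holds with $\varrho=C\rho$, and $\chi$ is bounded by a positive power of $\delta/\rho$. Therefore
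$$\|w_k\|+2\delta H\le C\rho(\delta/\rho)^c$$
for small $\delta/\rho$, which is negligible in (1.5). Splitting the spectrum at $k^{\epsilon-1}$ gives
$$\|R_kx^\dagger\|\le\rho\max\{\varphi(k^{\epsilon-1}),\ \varphi(1)e^{-\omega k^\epsilon}\}=\frac{1+o(1)}{(1-\epsilon)^{p}}\,\rho\,\big(\log(\rho^2/\delta^2)\big)^{-p/2}.$$
Now use (3.6) and let $\epsilon\to0$. ∎

### 3.4. Proof of Theorem 2.1

Here $\sigma_j=(\pi j)^{-2}$ and $u_j(t)=v_j(t)=\sqrt2\sin(\pi jt)$. Put
$$M:=\lceil\delta^{-2\nu/(7\nu+6)}\rceil,\qquad n:=\lceil M^{3/(2\nu)}\rceil,\qquad x^\dagger:=\tfrac12\sigma_1^\nu v_1+\epsilon\sigma_n^\nu v_n,$$
where $\epsilon\in(0,1/2]$ is a small constant. Then $x^\dagger\in\mathcal X_{\varphi,1}$. Since $\nu>3/2$, we have $2\le n\le M$ for small $\delta$. Moreover,
$$\sigma_n^\nu\asymp M^{-3}\asymp\delta^{6\nu/(7\nu+6)},\qquad\sigma_n^{\nu+1}\asymp\sqrt M\,\delta. \tag{3.15}$$
Write $m=2^l$. We show that coarse levels cannot represent $v_1$ accurately enough, while fine levels stop before recovering $v_n$.

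*Levels with $m\le M$.* The iterates (1.3) lie in $KU_l$, so they are quadratic polynomials on every cell. By Rodrigues' formula, the coefficient of $v_1$ with respect to the normalised cubic Legendre polynomial of a cell has modulus $c\,m^{-7/2}|v_1'''(\xi)|$, for some $\xi$ in that cell. For $m\ge4$, summing the squares over the cells in $[0,1/4]$ shows that $v_1$ has distance at least $c_0m^{-3}$ from the piecewise quadratics. By nestedness the same holds for $m<4$, after decreasing $c_0$. For $\epsilon$ small enough, every iterate on these levels therefore has error at least
$$\tfrac12\sigma_1^\nu c_0M^{-3}-\epsilon\sigma_n^\nu\ge cM^{-3}.$$

*Levels with $m>M$.* Let $G:=P_lKK^*P_l$. Then
$$P_l(y^\delta-Kx^\delta_{k,l})=(I-G)^kP_ly^\delta,\qquad x^\delta_{k,l}=K^*\sum_{i<k}(I-G)^iP_ly^\delta. \tag{3.16}$$
The cell averages of $v_j$ are its midpoint values multiplied by $\sin(\frac{\pi j}{2m})/\frac{\pi j}{2m}$. The vectors of midpoint values for $1\le j\le m$ form the orthogonal discrete sine basis. For $j>m$ the vector of midpoint values is zero or, up to sign, one of these. Hence
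$$G=\sum_j\sigma_j^2(\cdot,P_lv_j)P_lv_j$$
has the orthogonal eigenvectors $P_lv_1,\dots,P_lv_m$. Denote the eigenvalues by $\lambda_j\in[0,1]$. For large $M$ we have $\lambda_1\ge\sigma_1^2\|P_lv_1\|^2\ge\sigma_1^2/2$.

With probability tending to one,
$$\|P_lZ\|\le\frac{\tau+1}2\sqrt m\quad\text{and}\quad|(Z,P_lv_n)|\le\sqrt M\qquad\text{for all }m=2^l>M.$$
The first bound follows from the strong law of large numbers. The second fails with probability at most $1/M$, by Kolmogorov's maximal inequality for the independent variables $(Z,Q_lv_n)$, whose variances sum to one.

By (3.15) we can fix $\epsilon$ so small that $\epsilon\sigma_n^{\nu+1}\le\frac{\tau-1}4\sqrt M\delta$. On the event above, the residual in (3.16) then has norm at most
$$(1-\sigma_1^2/2)^k+\frac{3\tau+1}4\sqrt m\,\delta.$$
Hence $k:=k^\delta_{\rm dp}(l)\le C\log(1/\delta)$, uniformly in $m>M$. Using (3.16) and $P_lv_1\perp P_lv_n$, we obtain
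$$|(x^\delta_{k,l},v_n)|\le k\sigma_n|(y^\delta,P_lv_n)|\le k\sigma_n\big(\sigma_n^{\nu+1}+\sqrt M\delta\big)\le C\log(1/\delta)\,\sigma_n^{\nu+2}=o(\sigma_n^\nu).$$
But $(x^\dagger,v_n)=\epsilon\sigma_n^\nu$. So, for small $\delta$, the error is at least $\epsilon\sigma_n^\nu/2\ge cM^{-3}$ on these levels too. ∎

### 3.5. Proofs of the corollaries and propositions

*Proof of Corollary 1.1.* For fixed finite $k$ and $L$, (2.1) gives
$$\limsup_{\delta\to0}\|\hat x^\delta-x^\dagger\|\le\|R_kx^\dagger\|+Ce^{Ck\eta_L^2}k\eta_L^2\|x^\dagger\|.$$
As $L\to\infty$ we have $\eta_L\to0$, because $K$ is compact and the union of the $U_l$ is dense. As $k\to\infty$ we have $R_kx^\dagger\to0$, because $x^\dagger\in\mathcal N(K)^\perp$. Taking these limits in this order proves the claim. ∎

*Proof of Corollary 1.2.* Here $m_l=2^{ld}$. Poincaré's inequality on each cube and the interpolation inequality for Sobolev norms [4] give, for $l\ge1$,
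$$\|Q_lu\|\le\|(I-P_{l-1})u\|\le C2^{-l}\|u\|_{H^1}\le Cm_l^{-1/d}\|u\|^{1-1/b}\|u\|_{H^b}^{1/b}.$$
The resulting bound is trivial for $l=0$. Taking $u=Kx$ shows that Assumption 2.2 holds with $s=1/d$ and $a=b/d$. Condition (2.3) is automatic for $d\le2$, and it reads $\nu<9+1/b$ for $d=3$. Both parts now follow from Theorem 2.4. ∎

*Proof of Proposition 2.1.* By (3.3), $\|Q_lKe_k\|\le\eta_{l-1}\|e_0\|\le\eta_{l-1}(\|x^\dagger\|+\delta H)$. Together with (3.2), this proves the first claim. Summing (3.3) gives $c\,\delta^2\sum_{j\ge k}\operatorname{rank}S_j\le\|e_k\|^2$, and Section 3.1 shows that $\|e_k\|\le B$. ∎

*Proof of Proposition 2.2.* Let $(\psi_j)$ be an orthonormal basis of $\mathcal Y$, and put
$$U_l:=\operatorname{span}(\psi_1,\dots,\psi_{2^l}),\qquad T\psi_j:=j^{-a}\psi_j,\qquad f:=\sum_{l\ge0}2^{-la}\psi_{2^l}.$$
On $\mathcal X:=\mathbb R\times\mathcal Y$ define $K(\xi,z):=c_1(\xi f+Tz)$, with $c_1>0$ chosen so that $\|K\|\le1$. Then $\eta_l\le C2^{-la}$, so Assumption 2.2 holds with $s=a$. Since $KK^*=c_1^2(T^2+(\cdot,f)f)$, interlacing of eigenvalues gives $\sigma_j\asymp j^{-a}$.

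Testing with $\psi_1$ shows that $\lambda:=\sigma_1^2/c_1^2\ge2>\|T^2\|$. Hence $(f,u_1)\ne0$ and $u_1=(f,u_1)(\lambda-T^2)^{-1}f$. The second component of $v_1=\sigma_1^{-1}c_1((f,u_1),Tu_1)$ therefore has a coefficient of modulus at least $c\,2^{-2la}$ at each $\psi_{2^l}$.

Let $L$ be the finest level that ever becomes active, with $L=0$ if there is none. Proposition 2.1 gives $2^{L(1/2+a)}\le C/\delta$ for small $\delta$. The output lies in $K^*U_L$, so its second component is orthogonal to $\psi_{2^{L+1}}$. Thus
$$\|\hat x^\delta-v_1\|\ge c\,2^{-2La}\ge c\,\delta^{4a/(1+2a)}.\qquad∎$$

## 4. Examples

We consider the continuous operators behind the test problems of [13], scaled to norm at most one and discretised by local averages.

The operator of `deriv2` maps $L^2$ into $H^2$. Algorithm 1 attains the minimax exponent $4\nu/(4\nu+5)$ for every $\nu>0$, and this exponent tends to $1$ as $\nu\to\infty$. By Theorem 2.1, the exponent of any method that selects among the stopped iterates (1.3)–(1.4) stays below $6/7$.

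The kernels of `gravity` and `heat` are infinitely differentiable, so Corollary 1.2(ii) gives (1.5). Theorem 2.4(ii) gives the same bound in the setting of [13], where $\sigma_j^2\asymp e^{-cj}$ and $P_l=\Pi_{2^l}$, since Assumption 2.2 then holds with $s=a$ for every $a$.

In the three test problems $\eta_l\le C/m_l$. By Proposition 2.1, only levels with $m_l\le C(\|x^\dagger\|/\delta+H)^{2/3}$ can become active, apart from the coarsest one.

These statements are analytical. We have not compared running times with those reported in [13], and we do not claim bounds in mean square.
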